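# Energy Stable Navier-Stokes Flows for Which the Uzawa Algorithm Is Unstable for Every Step Size and Elliptic Preconditioner

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The Uzawa algorithm is a classical way of decoupling the velocity from the pressure in steady flow problems. Its nonlinear version, built on the skew-symmetrized convection term, is due to Temam [1]. Badea [2] extended it to nonhomogeneous boundary conditions and general pressure preconditioners, and obtained explicit rates. Linearized variants are analyzed in [3] and [4]. All these results require small data. In [5] this requirement is removed, but only by supplying measurements of the solution to the iteration. For linear nonsymmetric problems, convergence is known when the velocity operator is elliptic [6], or when it is elliptic on the kernel of the constraint and is sufficiently augmented [7].

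The smallness condition of [2] is the one that also guarantees uniqueness. One may therefore hope to replace it by uniqueness itself, or by the energy stability condition of Serrin [8], at the price of a smaller step or a better preconditioner. We prove that this is impossible.

In the unit disc, we construct problems whose solution is unique and satisfies the energy stability condition with an arbitrarily small constant, even for test fields that are not divergence free. Yet the solution is an unstable fixed point of the algorithm of [1] and [2] for every step size and every bounded elliptic preconditioner. One example has homogeneous boundary conditions. The other is the unforced rigid rotation, with a suitable extension of its boundary values that is admissible in [2]. For generic nearby forces, symmetric preconditioners and all but countably many steps in a range containing that of [2], convergence is possible only from a meagre set of initial pressures. Examples exist for any grad-div parameter fixed in advance and, without grad-div term, in suitable three-dimensional cylinders. We know of no earlier example of this kind.

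The obstruction is the sign of a determinant, as in the classical instability test for integral controllers [9]. The main task is to produce the wrong sign in a stable flow. Near a rigid rotation, we find that the linearized velocity equation has a polynomial solution of degree 19. The skew-symmetrization creates two boundary layers that can cancel both components of its trace, so the Dirichlet problem is almost singular. A small perturbation makes it singular, and breaking the rotational symmetry then gives access to both signs.

Section 2 introduces the algorithm and the obstruction, Section 3 contains the construction, and Section 4 states and proves the main theorem.

## 2 Framework and an index obstruction

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain. We consider the problem

$$-\nu\Delta u+u\cdot\nabla u+\operatorname{grad}p=f,\quad \operatorname{div}u=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega, \tag{1}$$

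where $f\in \mathbf H^{-1}(\Omega)$ and $g\in \mathbf H^1(\Omega)$ is divergence free. We write $X=\mathbf H_0^1(\Omega)$, $Q=L_0^2(\Omega)$ and $V=\{v\in X:\operatorname{div}v=0\}$. The $L^2$ norm is $\|\cdot\|$, and $|v|_1=\|\nabla v\|$. The inf-sup condition holds, and $\|\operatorname{div}v\|\le|v|_1$ on $X$ (see [10]). For a fixed $\gamma\ge0$, let

$$a(z,v)=\nu(\nabla z,\nabla v)+\gamma(\operatorname{div}z,\operatorname{div}v),\qquad b(w,z,v)=\int_\Omega(w\cdot\nabla z)\cdot v,$$

$$\hat b(w,z,v)=\tfrac12b(w,z,v)-\tfrac12b(w,v,z)=b(w,z,v)+\tfrac12(\operatorname{div}w,z\cdot v),$$

and define $F:X\to X'$ by

$$\langle F(z),v\rangle=a(z,v)+\hat b(z,z,v)+b(z,g,v)+b(g,z,v).$$

With $\hat u=u-g$ and $\hat f=f+\nu\Delta g-g\cdot\nabla g$, problem (1) becomes $F(\hat u)+\operatorname{grad}p=\hat f$, $(\hat u,p)\in V\times Q$.

A *preconditioner* is a bounded operator $S:Q\to Q$, not necessarily symmetric, such that $(Sq,q)\ge\eta\|q\|^2$ for some $\eta>0$. Given $\rho>0$ and $p^0\in Q$, a *run* of the Uzawa algorithm is any sequence satisfying

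$$F(\hat u^{n+1})+\operatorname{grad}p^n=\hat f,\qquad p^{n+1}=p^n-\rho S^{-1}\operatorname{div}\hat u^{n+1}. \tag{2}$$

For $\gamma=0$ and symmetric $S$, this is the algorithm of [2] with unconstrained pressures.

We measure a field $z\in\mathbf H^1(\Omega)$ in two ways:

$$E(z)=\sup_{0\ne v\in X}\frac{|b(v,z,v)|}{\nu|v|_1^2},\qquad [z]=\sup_{0\ne v\in X}\frac{\|\,|z|\,v\|}{|v|_1}\le C_\Omega\|z\|_{L^4}.$$

The hypotheses of the convergence theorem in [2] are

$$E(g)\le\tfrac12,\qquad \rho<\eta\nu\big(1-4\mathcal N\nu^{-2}\|\hat f\|_{\mathbf H^{-1}}\big), \tag{3}$$

where $\mathcal N$ is the norm of $b$. The inequality $E(u)<1$ implies the condition of [8], under which time-dependent perturbations of $u$ of any size decay exponentially in energy.

For $u,y\in\mathbf H^1(\Omega)$, we define $A(u,y):X\to X'$ by

$$\langle A(u,y)v,z\rangle=a(v,z)+b(u,v,z)+b(v,u,z)+\tfrac12(\operatorname{div}v,y\cdot z).$$

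Then $F'(\hat u)=A(\hat u+g,\hat u)$ for $\hat u\in V$. Let $x^\perp=(-x_2,x_1)$, completed by a zero component if $d=3$. Since $b(v,u,z)=-b(v,z,u)-(\operatorname{div}v,u\cdot z)$ and $b(v,x^\perp,v)=0$, we have, for any $\omega\in\mathbb R$,

$$\|A(u,y)-A(\tilde u,\tilde y)\|\le3[u-\tilde u]+\tfrac12[y-\tilde y],\qquad \nu E(u)\le2[u-\omega x^\perp]. \tag{4}$$

Suppose that an invertible operator $A:X\to X'$ is a compact perturbation of an elliptic operator $A_0$. Its Leray-Schauder index is $\operatorname{ind}A=(-1)^k$, where $k$ is the total algebraic multiplicity of the negative eigenvalues of $A_0^{-1}A$. The index is locally constant in the operator norm. It does not depend on $A_0$, because the admissible $A_0$ form a convex set, and it equals $1$ if $A$ is elliptic. For $A(u,y)$ and $F'(z)$ we take for $A_0$ the operator of the form $a$. Whenever we assign an index to an operator, we also assert that it is invertible.

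**Lemma 1** *Let $(u,p)$ solve (1), with $E(u)<1$. Then it is the only solution. If, moreover, $A=F'(\hat u)$ has index $-1$, then for every preconditioner $S$ the operator $S^{-1}\operatorname{div}A^{-1}\operatorname{grad}$ has a real positive eigenvalue.*

*Proof.* If $u+v$ is another velocity solution, then $\nu|v|_1^2+b(v,u,v)=0$, so $v=0$. The pressure is unique by the inf-sup condition.

The operator $A$ is elliptic on $V$. By Finsler's argument, which we recall, $A_t=A-t\operatorname{grad}S^{-1}\operatorname{div}$ is elliptic on $X$ for large $t$. Otherwise there are $v_n$ with $|v_n|_1=1$ and $\langle A_nv_n,v_n\rangle\le1/n$. Since $S^{-1}$ is elliptic, $\operatorname{div}v_n\to0$. A weak limit $v$ of a subsequence lies in $V$ and satisfies $\langle Av,v\rangle\le0$, so $v=0$. By compactness, $\liminf\langle Av_n,v_n\rangle\ge\nu$ along this subsequence, a contradiction.

The index therefore changes along the family, and $A_tv=0$ for some $t>0$ and $v\ne0$. Set $q=S^{-1}\operatorname{div}v$. Then $v=tA^{-1}\operatorname{grad}q$, so $q\neq0$ is an eigenvector with eigenvalue $1/t$. □

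## 3 The velocity problem near a rigid rotation

In this section we fix $\tau\in\{0,1\}$, the two values corresponding to our two examples, and prove the following result.

**Proposition 1** *Let $\Omega$ be the unit disc, $\nu>0$, $\gamma\ge0$ and $\delta>0$. There exist $\omega>0$ and a divergence free $w\in C_c^\infty(\Omega)^2$ such that $\|w\|_\infty<\delta$ and*

$$\operatorname{ind}A(\omega x^\perp+\tau w,\ \omega x^\perp+w)=-1 .$$

We work with unit viscosity and unit angular velocity in a disc $B_R$ of large radius, and rescale at the end. With $\kappa=1+\gamma/\nu$, let

$$L_wv=-\Delta v-(\kappa-1)\nabla\operatorname{div}v+x^\perp\cdot\nabla v+v^\perp+\tfrac12(\operatorname{div}v)x^\perp+C_wv,$$

$$C_wv=\tau(w\cdot\nabla v+v\cdot\nabla w)+\tfrac12(\operatorname{div}v)w .$$

A complex field has *mode* $m$ if $v=(v_r(r)e_r+v_\theta(r)e_\theta)e^{im\theta}$ in polar coordinates. The dot product of complex fields is taken without conjugation. For a field of mode $m$ we have $x^\perp\cdot\nabla v=imv+v^\perp$. Hence, with $\nabla^\perp=(-\partial_2,\partial_1)$,

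$$L_0v=-\kappa\nabla\operatorname{div}v-\nabla^\perp\operatorname{curl}v+imv+2v^\perp+\tfrac12(\operatorname{div}v)x^\perp. \tag{5}$$

Writing $\operatorname{div}v=he^{im\theta}$ and $\operatorname{curl}v=\zeta e^{im\theta}$, we see that $L_0v=0$ is the following system for $Y=(v_r,h,v_\theta,\zeta)^T$:

$$\begin{aligned}
v_r'&=h-(v_r+imv_\theta)/r, &\qquad \kappa h'&=im\zeta/r+imv_r-2v_\theta,\\
v_\theta'&=\zeta-(v_\theta-imv_r)/r, & \zeta'&=\tfrac12rh-i\kappa mh/r+imv_\theta+2v_r .
\end{aligned} \tag{6}$$

Let $\mathcal R_m\subset\mathbb C^4$ consist of the values $Y(2)$ of the solutions that are smooth at the origin. It has dimension two, because the Dirichlet problem for $L_0$ in a small disc is coercive and invariant under rotations. For $R>2$, let $\mathcal D_m(R)$ consist of the values $Y(2)$ of the solutions with $v_r(R)=v_\theta(R)=0$. Let $\mathcal D_m(\infty)$ be the corresponding space for the solutions of at most polynomial growth.

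**Lemma 2** *For every $m$, the space $\mathcal D_m(\infty)$ has dimension two. For large $R$, the space $\mathcal D_m(R)$ has a basis $Z_1(R),Z_2(R)$, real analytic in $R$, which converges to a basis of $\mathcal D_m(\infty)$ with an error $O(e^{-cR^{4/3}})$, $c>0$.*

*Proof.* Set $y=(v_r,r^{-1/3}h,r^{-2/3}v_\theta,r^{-1}\zeta)^T$ and $t=r^{2/3}$. Then (6) becomes $dy/dt=\frac32tB(t)y$, where $B(t)=B_0+imt^{-1}B_1+O(t^{-2})$ is a polynomial in $1/t$ and

$$B_0y=(y_2,\,-2y_3/\kappa,\,y_4,\,y_2/2)^T,\qquad B_1y=(-y_3,\,(y_1+y_4)/\kappa,\,0,\,y_3)^T.$$

The eigenvalues of $B_0$ are $0$ and the three roots of $\lambda^3=-1/\kappa$. Right and left eigenvectors are

$$\xi_0=(1,0,0,0)^T,\quad\xi_0^*=(1,0,0,-2),\qquad \xi_\lambda=(2\lambda,2\lambda^2,1,\lambda)^T,\quad \xi^*_\lambda=(0,1,2\lambda^2,2\lambda).$$

Since the eigenvalues are distinct, the classical theorem on irregular singular points ([11], Theorem 12.3) gives a basis of solutions

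$$y^\lambda=r^{\sigma_\lambda}e^{\Phi_\lambda}(\xi_\lambda+o(1))\quad(r\to\infty),\qquad \Phi_\lambda=\tfrac34\lambda t^2+\tfrac32im\,\frac{\xi_\lambda^*B_1\xi_\lambda}{\xi_\lambda^*\xi_\lambda}\,t,$$

with constants $\sigma_\lambda\in\mathbb C$. Here $\Phi_0=0$ and

$$\Phi_\lambda=\tfrac34\lambda r^{4/3}+\frac{im(3+2\kappa)}{4\kappa\lambda}r^{2/3}\qquad(\lambda\ne0).$$

For the two roots $\lambda_\pm=\kappa^{-1/3}e^{\pm i\pi/3}$, we get

$$\operatorname{Re}\Phi_{\lambda_\pm}=\tfrac38\kappa^{-1/3}r^{4/3}\pm c_\kappa m\,r^{2/3},\qquad c_\kappa>0. \tag{7}$$

The other two solutions grow at most polynomially, so they span $\mathcal D_m(\infty)$.

The first and third components of $\xi_{\lambda_\pm}$ form the independent vectors $(2\lambda_\pm,1)$. For large $R$, we can thus add to each of those two solutions a unique combination of $y^{\lambda_+}$ and $y^{\lambda_-}$ to obtain $y_1(R)=y_3(R)=0$. Its coefficients are analytic in $R$, and they are $O(e^{-cR^{4/3}})$ by (7). □

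**Lemma 3** *We have $\mathcal R_0\cap\mathcal D_0(\infty)=\{0\}$. For $m=4,8,12,\dots$, the space $\mathcal R_m\cap\mathcal D_m(\infty)$ has dimension one. It corresponds to a polynomial field $P_m$ of degree $N=\frac32m^2-5$, for which $v_r$ and $h$ have the leading terms $r^N$ and $(m^2-4)r^{N-1}$.*

*Proof.* Let $m\in\{0,4,8,\dots\}$ and let $v$ correspond to an element of the intersection. Set $\Theta=\operatorname{div}v$. The divergence and the curl of (5) give

$$(-\kappa\Delta+\tfrac32im)\Theta=2\operatorname{curl}v,\qquad 2(-\Delta+im)\operatorname{curl}v+x\cdot\nabla\Theta+6\Theta=0. \tag{8}$$

The function $\Theta$ is tempered, and its Fourier transform satisfies

$$\xi\cdot\nabla\hat\Theta=\big((|\xi|^2+im)(\kappa|\xi|^2+\tfrac32im)+4\big)\hat\Theta .$$

Away from the origin, $\hat\Theta$ is therefore a multiple of

$$e^{im\arg\xi}\,|\xi|^{4-3m^2/2}\exp\big(\tfrac\kappa4|\xi|^4+\tfrac{im}2(\kappa+\tfrac32)|\xi|^2\big).$$

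This function has a polynomial radial phase and a modulus growing faster than any power, so it is not tempered. Hence $\hat\Theta$ is supported at the origin and $\Theta$ is a polynomial. By (8) and (5), $\operatorname{curl}v$ and $imv+2v^\perp$ are polynomials as well. Since $m^2\ne4$, so is $v$.

On polynomial fields of mode $m$, the first two terms of (5) lower the degree and the last three preserve it. The sum of the last three annihilates a homogeneous field of degree $n$ exactly when

$$v_\theta=\tfrac{im}2v_r,\qquad (n+5-\tfrac32m^2)v_r=0 .$$

Considering the terms of highest degree, we find no nonzero polynomial solution for $m=0$, and at most one, up to a factor, for $m>0$.

For $m=4,8,\dots$, the number $N-1-m$ is even and positive, so $r^{N-1}e^{im\theta}(x+\frac{im}2x^\perp)$ is a polynomial. On the polynomial fields of mode $m$ and degree at most $N$, the operator $L_0$ is then block triangular with a singular diagonal block. This gives $P_m$. The leading coefficient of $h$ is $N+1-m^2/2=m^2-4$. □

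We next study the effect of a perturbation $w$. Let $\mathcal S$ be the space of real smooth functions of $r$ supported in $[1,2]$. If $w=\nabla^\perp\psi$ with $\psi\in\mathcal S$, then $L_w$ preserves the modes, and $C_wv$ is a linear expression in $v_r,v_\theta,h$. Thus $L_wv=0$ is a system $Y'=M_w(r)Y$, which coincides with (6) outside $(1,2)$. To a row solution of $\Xi'=-\Xi M_w$ we associate the field of mode $-m$

$$\varphi=r^{-1}(\kappa^{-1}\Xi_2e_r+\Xi_4e_\theta)e^{-im\theta}.$$

Any smooth $v$ of mode $m$ satisfies $Y'=M_wY-(0,\kappa^{-1}(L_wv)_r,0,(L_wv)_\theta)^T$, and therefore

$$(\Xi Y)'=-r\,\varphi\cdot L_wv. \tag{9}$$

For $m=4,8,\dots$ and $w=0$, let $\varphi_m$ be the field associated with a nonzero $\Xi$ such that $\Xi(2)$ annihilates the three-dimensional space $\mathcal R_m+\mathcal D_m(\infty)$. We define the real linear maps

$$\ell_m:\mathcal S\to\mathbb C,\qquad \ell_m(\psi)=\int\varphi_m\cdot C_{\nabla^\perp\psi}P_m\,dx .$$

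**Lemma 4** *a) The map $\ell_4$ is onto $\mathbb C$.*

*b) For $m=8,12,\dots$, the map $\ell_m$ does not vanish identically on $\ker\ell_4$.*

*c) There is $\chi\in\mathcal S$ such that $\int\varphi_4\cdot C_w\overline{P_4}\,dx\ne0$ for $w=\nabla^\perp(\chi(r)\cos8\theta)$.*

*Proof.* Write $\varphi=\varphi_m$, with polar coefficients $\varphi_r,\varphi_\theta$. The row $\tilde\Xi=\Xi\operatorname{diag}(1,r^{1/3},r^{2/3},r)$ solves $\tilde\Xi'=-r^{1/3}\tilde\Xi B$. It is a nonzero combination of the two rows of the inverse of the fundamental matrix $(y^\lambda)$ that correspond to $\lambda_\pm$. By (7), one of the terms present dominates. Hence

$$\tilde\Xi=c\,r^{-\sigma_\lambda}e^{-\Phi_\lambda}(\xi_\lambda^*+o(1)),\qquad c\ne0,\quad\lambda\in\{\lambda_+,\lambda_-\}.$$

Now $\varphi_\theta=r^{-2}\tilde\Xi_4$ and $\varphi_r=\kappa^{-1}r^{-4/3}\tilde\Xi_2$. Computing derivatives from the differential equation, we obtain

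$$\varphi_\theta^{(j)}=(-\lambda r^{1/3})^j\varphi_\theta\,(1+o(1)),\qquad \varphi_r^{(j)}=O(r^{(2+j)/3}|\varphi_\theta|),\qquad j=0,1,2. \tag{10}$$

Let $v=P_m$ or $v=\overline{P_m}$. For any smooth $\psi$ with compact support away from the origin, integration by parts gives

$$\int\varphi\cdot C_{\nabla^\perp\psi}v=-\int\psi\operatorname{curl}G,\qquad G=\tau\Big(\sum_i\varphi_i\nabla v_i-v\cdot\nabla\varphi\Big)+(\tfrac12-\tau)(\operatorname{div}v)\varphi,$$

the sum being over Cartesian components. The field $G$ has mode $k=0$ or $k=-2m$, respectively. Thus $\operatorname{curl}G=J(r)e^{ik\theta}$, where $J=G_\theta'+(G_\theta-ikG_r)/r$ is analytic for $r>0$. Lemma 3 and (10) yield

$$J=-v_r\varphi_\theta''+O(r^N|\varphi_\theta|)\quad(\tau=1),\qquad J=\tfrac12h\varphi_\theta'+O(r^{N-4/3}|\varphi_\theta|)\quad(\tau=0).$$

The first terms have the exact orders $r^{N+2/3}|\varphi_\theta|$ and $r^{N-2/3}|\varphi_\theta|$. In both cases, for some $c'\ne0$ and $\sigma\in\mathbb C$,

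$$J=c'r^{\sigma}e^{-\Phi_\lambda}(1+o(1)). \tag{11}$$

By analyticity, $J$ does not vanish identically on $(1,2)$. Taking $v=\overline{P_4}$, we get c).

Let $J_m$ be the function $J$ for $v=P_m$. By (11), the argument of $J_4$ is unbounded, so

$$\limsup_{r\to\infty}\frac{|c_1J_4+c_2\overline{J_4}|}{|J_4|}=|c_1|+|c_2|\qquad\text{for any }c_1,c_2\in\mathbb C. \tag{12}$$

In particular, $\operatorname{Re}J_4$ and $\operatorname{Im}J_4$ are independent, which proves a).

If b) failed, we would have $J_m=c_1J_4+c_2\overline{J_4}$ on $(1,2)$, hence for all $r>0$, with $(c_1,c_2)\ne0$. But (7) and (11) show that $|J_m|/|J_4|$ tends to $0$ or to $\infty$, contradicting (12). □

*Proof of Proposition 1.* We split the real space $\mathbf H_0^1(B_R)$ as $X_1\oplus X_2$, where $X_1$ contains the modes divisible by $4$ and $X_2$ contains the others.

*Step 1. A perturbation for which the kernel in $X_1$ has dimension two.* Choose $\psi_1,\psi_2\in\mathcal S$ such that $\ell_4(\psi_1)$ and $\ell_4(\psi_2)$ are independent over $\mathbb R$. By Lemma 4 b) and Baire's theorem in the Fréchet space $\ker\ell_4$, there is $\psi_3\in\ker\ell_4$ with $\ell_m(\psi_3)\ne0$ for all $m=8,12,\dots$. For $\alpha\in\mathbb R^3$, set $\psi_\alpha=\sum\alpha_j\psi_j$ and $w_\alpha=\nabla^\perp\psi_\alpha$.

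For each $m\in\{0,4,8,\dots\}$, fix a basis of the solutions of (6) that are smooth at the origin, with $P_m$ as first element if $m>0$. Continue these from $r\le1$ as solutions of $L_{w_\alpha}v=0$. Their values $Y_1(\alpha),Y_2(\alpha)$ at $r=2$ are analytic in $\alpha$. For large $R$, the Dirichlet problem in $B_R$ has a nonzero solution of mode $m$ exactly when

$$W_m(\alpha,R)=\det\big(Y_1(\alpha),Y_2(\alpha),Z_1(R),Z_2(R)\big)$$

vanishes. By Lemma 3, $W_0(0,\infty)\ne0$.

For $m>0$, we have $Y_1(0)\in\mathcal D_m(\infty)$, and we may normalize $\varphi_m$ by taking $\Xi(2)=\det(\cdot,Y_2(0),Z_1(\infty),Z_2(\infty))$. The first variation $\dot v$ of the first solution vanishes for $r\le1$ and satisfies $L_0\dot v=-C_{w_\alpha}P_m$. Integrating (9), we obtain

$$W_m(\alpha,\infty)=\frac1{2\pi}\ell_m(\psi_\alpha)+O(|\alpha|^2). \tag{13}$$

We solve $W_4=0$ for $(\alpha_1,\alpha_2)$ by the implicit function theorem, with $s=\alpha_3$, $Z_1$ and $Z_2$ as parameters. This gives a real analytic function $\alpha(s,R)$ on a rectangle $(-s_0,s_0)\times(R_0,\infty)$, such that

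$$|\alpha(s,R)|\le C\big(|s|+e^{-cR^{4/3}}\big),\qquad \lim_{R\to\infty}\alpha(s,R)=(0,0,s)+O(s^2). \tag{14}$$

Let $m\in\{0,8,12,\dots\}$ and $\alpha=\alpha(s,R)$. Consider the $2\times2$ determinant of the values $(v_r,v_\theta)(R)$ of the two continued solutions. It is analytic on the whole rectangle, and it vanishes exactly when the Dirichlet problem has a nonzero solution of mode $m$. It is not identically zero: by (13), (14) and $W_0(0,\infty)\ne0$, we have $W_m(\alpha(s,R),R)\neq0$ if we take first $s\ne0$ small and then $R$ large. Its zero set therefore has measure zero.

We choose $(s,R)$ outside these countably many sets, with $R$ arbitrarily large and $|s|<R^{-2}$, and put $w_0=w_{\alpha(s,R)}$. Then $\|w_0\|_\infty=O(R^{-2})$.

For $m=4$, the vectors $Y_2(\alpha),Z_1(R),Z_2(R)$ remain independent. Hence the kernel of $L_{w_0}$ in $X_1$ is $\{\operatorname{Re}(zv):z\in\mathbb C\}$ for a single field $v$ of mode $4$. Let $\varphi$ be associated with $w_0$ and $\Xi(2)=\det(\cdot,Y_2(\alpha),Z_1(R),Z_2(R))$. If $v$ is normalized to have coefficient $1$ on the first basis solution, then $v\to P_4$ and $\varphi\to\varphi_4$ in $C^1(\{1\le r\le2\})$ as $R\to\infty$.

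*Step 2. Both indices occur on $X_1$.* For real smooth fields $\mathsf f$ supported in $\{1\le r\le2\}$, with modes divisible by $4$, let $\Lambda(\mathsf f)=\int\varphi\cdot\mathsf f\in\mathbb C$. Suppose that $\mathsf f=L_{w_0}\tilde v$ with $\tilde v\in X_1$. For the component of $\tilde v$ of mode $4$, the product $\Xi Y$ vanishes at $r=1$, because $\Xi$ annihilates the solutions smooth at the origin. It vanishes at $r=2$, because $Y(2)\in\mathcal D_4(R)$. So (9) gives $\Lambda(\mathsf f)=0$.

Let $w_1=\nabla^\perp\psi_1$, and let $w_2$ be the field of Lemma 4 c). By the orthogonality of the modes,

$$\Lambda\big(C_{w_1}\operatorname{Re}(zv)\big)=\frac z2\int\varphi\cdot C_{w_1}v,\qquad \Lambda\big(C_{w_2}\operatorname{Re}(zv)\big)=\frac{\bar z}2\int\varphi\cdot C_{w_2}\bar v .$$

Both integrals are nonzero for large $R$. The cokernel of $L_{w_0}$ on $X_1$ has real dimension two, so $\Lambda$ identifies it with $\mathbb C$. The operators $C_{w_1}$ and $C_{w_2}$ thus induce isomorphisms $K_1$ and $K_2$ from the kernel to the cokernel. The first is complex linear and the second is antilinear, so their real determinants have opposite signs.

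An operator close to $L_{w_0}$ is invertible exactly when its $2\times2$ Schur complement from the kernel to the cokernel is invertible. Its index is, up to a fixed sign, the sign of the determinant of that complement. For $L_{w_0+\epsilon w_j}$, the complement is $\epsilon K_j+O(\epsilon^2)$. Consequently, for one $j\in\{1,2\}$ and small $\epsilon>0$, the field $w_*=w_0+\epsilon w_j$ gives index $-1$ on $X_1$. We take $\epsilon$ so small that $\|w_*\|_\infty=O(R^{-2})$.

*Step 3. The remaining modes.* Let $L^\circ=-\Delta-(\kappa-1)\nabla\operatorname{div}$ and $L(t)=L^\circ+t(L_{w_*}-L^\circ)$. By compactness, $L(t)$ is invertible except for isolated values of $t$. We fix $t\in(\frac12,2)$ near $1$ such that $L(t)$ is invertible and still has index $-1$ on $X_1$.

The operator $(L^\circ)^{-1}L(t)$ preserves $X_1$ and $X_2$ and commutes with the rotation by $\pi/4$. On $X_2$, this rotation has only the nonreal eigenvalues $e^{im\pi/4}$, $m\notin4\mathbb Z$. Each of its finite dimensional real invariant subspaces in $X_2$ thus has even dimension. This applies to the generalized eigenspaces of $(L^\circ)^{-1}L(t)$ for negative eigenvalues. The index on $X_2$ is therefore $1$, and $\operatorname{ind}L(t)=-1$.

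Rescaling $B_R$ to the unit disc transforms $\nu R^2L(t)$ into $A(\omega x^\perp+\tau w,\omega x^\perp+w)$, where $\omega=\nu tR^2$ and $w(x)=\nu tR\,w_*(Rx)$. Since $\|w\|_\infty=O(1/R)$, the proof is complete. □

## 4 Failure of the Uzawa algorithm for energy stable flows

If $F'(\hat u)$ is invertible, then for $q$ near $p$ the equation $F(z)+\operatorname{grad}q=\hat f$ has a unique solution $z=U(q)$ near $\hat u$, and $U$ is analytic. When this solution is selected, algorithm (2) iterates the map

$$T(q)=q-\rho S^{-1}\operatorname{div}U(q).$$

We call a run *convergent* if its velocities converge strongly in $X$.

**Theorem 1** *Let $\nu>0$, $\gamma\ge0$ and $0<\varepsilon\le\frac12$, and let $\Omega$ be the unit disc. There exist data $(g,f_0)$ of each of the two types*

*(I) $g=0$ and $f_0\in C_c^\infty(\Omega)^d$,*

*(II) $f_0=0$ and $g$ is a smooth divergence free extension of the boundary values of a rigid rotation $\omega x^\perp$, with $E(g)<\varepsilon$,*

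*and an open neighbourhood $\mathcal O$ of $f_0$ in $\mathbf H^{-1}(\Omega)$, with the following properties. For every $f\in\mathcal O$, problem (1) has a unique solution, $E(u)<\varepsilon$, and $\operatorname{ind}F'(\hat u)=-1$. Moreover:*

*a) For every $\rho>0$ and every preconditioner $S$, the operator $T'(p)$ has a real eigenvalue greater than $1$, and $p$ is a Lyapunov unstable fixed point of $T$.*

*b) There is $\delta_0>0$ such that, for every $\rho$, $S$ and $p^0$, some run satisfies $|\hat u^n-\hat u|_1\ge\delta_0$ for all $n\ge1$.*

*c) Let $f$ belong to a certain residual subset of $\mathcal O$, independent of $S$ and $\rho$. For every symmetric $S$ and all but countably many $\rho\in(0,\eta(\nu+\gamma))$, the initial pressures that admit a convergent run form a meagre subset of $Q$.*

*If $\gamma=0$, the same statements hold for $d=3$ in a cylinder $\Omega=B_1\times(0,H)$, whose height $H$ is chosen together with the data.*

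*Proof.* We take $\tau=1$ for type (I) and $\tau=0$ for type (II). Let $\omega$ and $w$ be given by Proposition 1 with $\delta=\varepsilon\nu/4$, and write $y=\omega x^\perp+w$ and $A_*=A(\omega x^\perp+\tau w,y)$.

We first transfer the index to a cylinder when $\gamma=0$. For $\mu\ge0$, the planar operator $A_*+\mu I$ is invertible except for finitely many $\mu$. Its index is $-1$ near $\mu=0$ and $1$ for large $\mu$. Let $\mu_*$ be the supremum of the values giving index $-1$. Choose such a value $\mu>\mu_*/4$ for which no $j^2\mu$, $j\geq1$, is exceptional, and define $H$ by $\nu\pi^2/H^2=\mu$.

We extend $w$ independently of $x_3$, with zero third component. The three-dimensional operator is then block triangular. Its block for $v_3$ is $-\nu\Delta+(\omega x^\perp+\tau w)\cdot\nabla$, which is elliptic. Expansion in $\sin(j\pi x_3/H)$ splits the horizontal block into the operators $A_*+j^2\mu I$, of which exactly one has index $-1$. Hence the operator in the cylinder, still denoted by $A_*$, has index $-1$.

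In either dimension, we now cut off $y$ near the boundary, in the manner of Hopf. Let $\chi\in C_c^\infty(\Omega)$, $0\le\chi\le1$, have the form $\chi_1(r)$, or $\chi_1(r)\chi_2(x_3)$ in the cylinder, with $\chi_1=1$ near the support of $w$. Then $\hat u=\chi y$ is divergence free, and $\|\hat u-y\|_{L^4}$ can be made arbitrarily small. Also, $[w]\le\|w\|_\infty$ by Poincaré's inequality in the unit disc.

- For type (I), we set $g=0$, $u=\hat u$, $p=0$ and $f_0=-\nu\Delta u+u\cdot\nabla u$.
- For type (II), we set $u=\omega x^\perp$ and $g=u-\hat u$. This solves (1) with zero force and $p=\frac12\omega^2r^2+\text{const}$.

By (4), we can choose $\chi$ such that $E(u)<\varepsilon$, $E(g)<\varepsilon$, and $F'(\hat u)=A(u,\hat u)$ is close enough to $A_*$ to have index $-1$. Since $F'(\hat u)$ is elliptic on $V$, the inverse function theorem gives a nearby solution for every $f$ near $f_0$. The inequality $E(u)<\varepsilon$ and the index persist, and Lemma 1 gives uniqueness. This defines $\mathcal O$.

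a) We have $T'(p)=I+\rho S^{-1}\operatorname{div}F'(\hat u)^{-1}\operatorname{grad}$, so Lemma 1 gives an eigenvalue $\mu_1>1$. A fixed point of a $C^2$ map in a Banach space is unstable if the derivative has spectral radius greater than $1$ ([12], Theorem 5.1.5).

b) For $d\le3$, the map $A_0^{-1}F$ is a compact perturbation of the identity, and $\langle F(z),z\rangle\ge\frac\nu2|z|_1^2$. The linear homotopy to the identity shows that, for every right-hand side, its Leray-Schauder degree on a large ball is $1$.

Choose $\delta_0$ such that $F$ is injective and $\operatorname{ind}F'=-1$ on the ball of radius $\delta_0$ about $\hat u$. If all solutions of a velocity problem lay in this ball, there would be exactly one, and the degree would be $-1$. At each step of (2), we can therefore select a solution outside the ball.

c) The map $F$ is smooth and Fredholm of index zero, so its critical values form a meagre set [13]. The map $(f,q)\mapsto\hat f-\operatorname{grad}q$ is continuous and open. By the Kuratowski-Ulam theorem, for $f$ in a residual subset of $\mathcal O$, the set

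$$\mathcal Z=\{q\in Q:\ \hat f-\operatorname{grad}q\text{ is a critical value of }F\}$$

is meagre. We fix such an $f$.

The pairs $(q,z)$ with $F(z)+\operatorname{grad}q=\hat f$ and $F'(z)$ invertible are covered by the graphs of countably many analytic maps $U_j$, defined on open balls of $Q$. These maps do not depend on $\rho$ or $S$. For $T_j=I-\rho S^{-1}\operatorname{div}U_j$, we have

$$T_j'(q)=I-\rho S^{-1}\big(\Sigma_0+\Sigma_j(q)\big),\qquad \Sigma_0=-\operatorname{div}A_0^{-1}\operatorname{grad}, \tag{15}$$

with $\Sigma_j(q)$ compact. Since $S$ is symmetric and $a(v,v)\ge(\nu+\gamma)\|\operatorname{div}v\|^2$, the spectrum of $S^{-1}\Sigma_0$ lies in $[0,1/(\eta(\nu+\gamma))]$.

By the analytic Fredholm theorem, for all but countably many $\rho\in(0,\eta(\nu+\gamma))$, every $T_j'$ is invertible at the centre of its ball. We fix such a $\rho$. The same theorem, applied along the radii, shows that $T_j$ is a local diffeomorphism on a dense open subset of its ball. Hence inverse images of meagre sets under $T_j$ are meagre.

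By (15), the spectrum of $T'(p)$ outside the closed unit disc is discrete. Choose $\vartheta\in(1,\mu_1)$ such that the circle of radius $\vartheta$ does not meet it. Let $Q=Q_-\oplus Q_+$ be the corresponding spectral decomposition, where $Q_+\ne\{0\}$. In suitable equivalent norms, $T'(p)$ multiplies lengths by at most $\vartheta-\epsilon$ on $Q_-$ and by at least $\vartheta+\epsilon$ on $Q_+$, for some $\epsilon>0$. We give $Q$ the maximum of these norms, and take a closed ball $\mathcal B$ about $p$ on which $T-T'(p)$ is $\epsilon$-Lipschitz.

If the difference $e$ of two points of $\mathcal B$ satisfies $\|e_+\|\ge\|e_-\|$, then the difference $e'$ of their images satisfies

$$\|e_+'\|\ge\vartheta\|e_+\|\ge\|e_-'\|.$$

Two points whose orbits stay in $\mathcal B$ therefore cannot differ by a nonzero element of $Q_+$. So the closed set $\mathcal W=\{q:T^n(q)\in\mathcal B\text{ for all }n\ge0\}$ has empty interior.

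Finally, consider a convergent run. Its pressures converge by the inf-sup condition, so $\operatorname{div}\hat u^n\to0$. By uniqueness, the limit is $(\hat u,p)$, and hence $p^n\in\mathcal W$ for large $n$. Let $k$ be the first index with $p^k\in\mathcal W\cup\mathcal Z$. Each earlier step is given by one of the maps $T_j$. Thus $p^0$ belongs to the union of the countably many meagre sets $T_{j_1}^{-1}\cdots T_{j_k}^{-1}(\mathcal W\cup\mathcal Z)$, $k\ge0$. □

**Remark 1** 1) The argument of [1] and [2] does allow (3) to be weakened. Suppose that $S$ is symmetric and $\theta_0=E(g)+\frac3{2\nu}[\hat u]<1$. For $e=\hat u^{n+1}-\hat u$, we have $(p^n-p,\operatorname{div}e)=\langle F'(\hat u)e,e\rangle\ge(1-\theta_0)\nu|e|_1^2$. With $\|q\|_S^2=(Sq,q)$, it follows that

$$\|p^{n+1}-p\|_S^2\le\|p^n-p\|_S^2-\rho\big(2(1-\theta_0)\nu-\rho/\eta\big)|e|_1^2 .$$

All runs then converge if $\rho<2\eta\nu(1-\theta_0)$. So smallness of $E(g)$ and $[\hat u]$ is sufficient, whereas by Theorem 1 no smallness of $E(g)$ and $E(u)$ is. The cause is the term $\frac12(\operatorname{div}v)\hat u$ coming from $\hat b$. Without it, the linearized operator $A(u,0)$ in our examples is elliptic with constant $(1-\varepsilon)\nu$.

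2) The example of type (I) also makes the linearized algorithm of [4] unstable for all sufficiently small $\rho/\eta$. In that algorithm the convection term is $\hat b(\hat u^n,\hat u^{n+1},v)$. Write $F'(\hat u)=A'+A''$, where $A''v=\hat b(v,\hat u,\cdot)$ and $A'$ is elliptic. A number $z>1$ is an eigenvalue of the derivative of the iteration if

$$A'+z^{-1}A''-\rho(z-1)^{-1}\operatorname{grad}S^{-1}\operatorname{div}$$

is singular. This operator is elliptic for large $z$. For a fixed $z$ close to $1$, it has index $-1$ once $\rho/\eta$ is small. Hence such an eigenvalue exists.

3) Part a) passes to conforming finite element pairs $X_h\times Q_h$ that are uniformly inf-sup stable and approximate $X\times Q$. For small $h$ there are discrete solutions $\hat u_h\to\hat u$ (see [10]). If $\Pi_h$ is the $a$-orthogonal projection onto $X_h$, then by compactness $I+\Pi_hA_0^{-1}(F'(\hat u_h)-A_0)\Pi_h\to A_0^{-1}F'(\hat u)$ in norm, so the discrete index is $-1$. Weak limits of discretely divergence free fields lie in $V$, so the compactness argument of Lemma 1 shows that $F'(\hat u_h)$ is elliptic on these fields for small $h$. The rest of that proof applies with $\operatorname{div}$ replaced by its projection onto $Q_h$. On every sufficiently fine mesh, the iteration is thus unstable for all step sizes and all discrete preconditioners.

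4) The data in Theorem 1 are chosen after $\gamma$. The construction requires a large angular velocity, and it gives no numerical value for $\omega$, for $H$ or for the size of $\mathcal O$. We do not know whether such examples exist in every domain.

## References

1. Temam, R.: Navier-Stokes Equations. Theory and Numerical Analysis. North-Holland, Amsterdam (1977)
2. Badea, L.: Uzawa Algorithm for Nonhomogeneous Navier-Stokes Type Problems
3. Chen, P., Huang, J., Sheng, H.: Some Uzawa methods for steady incompressible Navier-Stokes equations. *J. Comput. Appl. Math.* **273**, 313–325 (2015)
4. Badea, L.: Convergence of the linearized Uzawa and Arrow-Hurwicz methods for saddle point problems perturbed by a Navier-Stokes type operator. arXiv:2612.23198 (2026)
5. Fisher, V.L., Franklin, J.C., Rebholz, L.G.: Continuous-data-assimilation-enabled fast and robust convergence of an Uzawa-based solver for Navier-Stokes equations with large Reynolds number. arXiv:2603.22534 (2026)
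6. Bramble, J.H., Pasciak, J.E., Vassilev, A.T.: Uzawa type algorithms for nonsymmetric saddle point problems. *Math. Comp.* **69**, 667–689 (2000)
7. Awanou, G., Lai, M.-J.: On convergence rate of the augmented Lagrangian algorithm for nonsymmetric saddle point problems. *Appl. Numer. Math.* **54**, 122–134 (2005)
8. Serrin, J.: On the stability of viscous fluid motions. *Arch. Rational Mech. Anal.* **3**, 1–13 (1959)
9. Niederlinski, A.: A heuristic approach to the design of linear multivariable interacting control systems. *Automatica* **7**, 691–701 (1971)
10. Girault, V., Raviart, P.-A.: Finite Element Methods for Navier-Stokes Equations. Springer, Berlin (1986)
11. Wasow, W.: Asymptotic Expansions for Ordinary Differential Equations. Interscience, New York (1965)
12. Henry, D.: Geometric Theory of Semilinear Parabolic Equations. Lecture Notes in Mathematics 840, Springer, Berlin (1981)
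13. Smale, S.: An infinite dimensional version of Sard's theorem. *Amer. J. Math.* **87**, 861–866 (1965)
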